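# Living without Lyndon: Undecidability of Interpolation with Polarities in the Guarded and Two-Variable Fragments

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Lyndon interpolant is a Craig interpolant that uses each relation symbol only with polarities that it has on both sides of the implication. Jung and Wolter proved that the existence of Craig interpolants and explicit definitions is decidable in the guarded fragment GF and the two-variable fragment FO². We show that neither result extends to polarities. In both fragments, the existence of Lyndon interpolants and of positive explicit definitions is undecidable. This holds even if an ordinary interpolant or definition is supplied and the only further demand is that one unary symbol $P$ does not occur negatively. For FO² we prove more: it is undecidable whether a sentence that is monotone in $P$ is equivalent to an FO²-sentence that is positive in $P$. Hence Lyndon's preservation theorem fails for FO², and positive equivalents, when they exist, obey no computable size bound. For GF, our reduction uses one non-shared ternary symbol on each side. If one side has no non-shared symbol of arity above two, and only unary symbols are restricted in polarity, then Lyndon interpolant existence for GF-sentences is in 3ExpTime.

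## I. Introduction

A logic has the *Lyndon interpolation property* if every valid implication $\varphi\to\psi$ has an interpolant that respects polarities. This is a formula $\theta$ with $\varphi\models\theta\models\psi$ in which a relation symbol occurs positively only if it does so in both $\varphi$ and $\psi$, and likewise for negative occurrences. Lyndon [18] proved this strengthening of Craig's theorem for first-order logic (FO). Its best known consequence is *Lyndon's preservation theorem*: a sentence that is monotone in a symbol $P$ can be rewritten so that $P$ occurs only positively.

The guarded fragment GF and the two-variable fragment FO² lack even Craig interpolation. Jung and Wolter [14] showed that one can at least tell which implications have an interpolant. The existence of Craig interpolants, and of explicit definitions, is 3ExpTime-complete for GF and in coN2ExpTime for FO². In this article, we ask whether decidability extends from Craig's interpolants to Lyndon's. Two tasks lead to this question.

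*Positive rewriting of monotone sentences.* Monotonicity of a GF- or FO²-sentence is a validity in the same fragment, and so is decidable. A monotone sentence has a positive equivalent in FO, but that equivalent may lie outside the fragment. Asking for one inside the fragment is a special case of asking for a Lyndon interpolant.

*Definitions over incomplete data.* Suppose that an ontology determines a relation $Q$ in terms of other relations, and that for one of these, $P$, only some of the true facts are stored. A definition of $Q$ that is positive in $P$ still returns only correct answers on the stored data. An arbitrary definition need not.

Call a shared symbol of $\varphi$ and $\psi$ *restricted* unless it occurs with both polarities in both formulas. Our results are as follows.

**Theorem 1.**

*(i) In GF and in FO², Lyndon interpolant existence and positive explicit definability are undecidable. This holds even if the polarity of only one unary symbol is restricted and a Craig interpolant (respectively, an explicit definition) in the fragment is given. For interpolants, equality-free sentences over a fixed signature suffice as inputs.*

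*(ii) It is undecidable whether an equality-free FO²-sentence that is monotone in a unary symbol $P$ is equivalent to an FO²-sentence that is positive in $P$. This holds even if an equivalent three-variable sentence that is positive in $P$ is given.*

*(iii) Lyndon interpolant existence is in 3ExpTime for GF-sentences $\varphi,\psi$ such that all restricted symbols are unary and one of $\varphi,\psi$ has no non-shared symbol of arity above two. Moreover, every GF-sentence that is monotone in a unary symbol $P$ is equivalent to a GF-sentence that is positive in $P$.*

Entailment is decidable in both fragments, so a computable bound on the size of the formulas sought in (i) or (ii) would give a decision procedure. There is therefore no such bound, although the Craig interpolants in our instances are subformulas of the input. Both fragments have the finite model property, so the problems stay undecidable over finite structures. Part (iii) shows that neither of the two ternary symbols in our reduction for GF can be avoided, and that (ii) has no counterpart in GF.

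As in [14], the proofs begin by characterizing the absence of an interpolant through a bisimulation between two models. With polarities, the bisimulation is *directed*: passing from the first model to the second, an element may gain $P$ but not lose it. The algorithms of [14] rely on bisimilarity being an equivalence relation, whose classes can be summarized by sets of types. A directed bisimulation has no such classes. It can contain a zigzag $a_0,b_0,a_1,b_1,\dots$ between the models along which truth values keep changing. We reduce the domino problem, using these zigzags as the rows of the grid.

For (ii), there are no non-shared symbols, and the second model can be any model of the negated sentence. We therefore design a sentence for which a single extra tile, gained anywhere along the bisimulation, forces the whole grid to exist.

## II. Related Work

Craig interpolant existence is decidable for several logics without interpolation, including description logics with nominals [3]; see [17] for a survey. It is undecidable for FO² with two equivalence relations [19]. Separating two-variable formulas with counting by FO²-formulas is undecidable too [15]. These lower bounds extend the input language, whereas ours hold for GF and FO² themselves. For these two fragments, uniform interpolant existence is known to be undecidable [13]. We know of no earlier work on the existence of Lyndon interpolants in them.

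The guarded negation fragment has effective Lyndon interpolation, which yields preservation theorems [4]. Monotonicity and positivity are compared for modal logics in [6]. Grädel and Rosen [9] showed that the Łoś–Tarski theorem fails for FO². We are not aware of an earlier counterexample to Lyndon's preservation theorem for FO² over arbitrary structures.

For full FO, Lyndon's preservation theorem fails on finite structures [1] and on finite words [16]. Fragments on words are studied in [12]. The result closest to Theorem 1(ii) is Kuperberg's theorem that definability of regular languages in positive FO is undecidable [16]. That theorem depends on the restriction to finite words. In our setting a positive FO-equivalent always exists, and the difficulty is to find one with two variables.

We use three ideas from earlier work. Superposing two consecutive configurations in the larger structure, and counting configurations modulo three, comes from [16]. Using a triangle that the bisimulation cannot see to give one element several partners comes from [14]. The proof of Theorem 1(iii) adapts the amalgamation construction of [10], [11].

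## III. Preliminaries

A signature is a finite set of relation symbols of arity at least one. Equality is a logical symbol and may always be used. Formulas of GF [2] are built from atoms by Boolean connectives and quantifiers $\exists\mathbf y(g\wedge\varphi)$ and $\forall\mathbf y(g\to\varphi)$. Here the *guard* $g$ is an atom containing $\mathbf y$ and all free variables of $\varphi$. We omit guards $x=x$. FO² consists of the FO-formulas in the variables $x,y$. Both fragments are decidable and have the finite model property [7], [8]. Throughout, $\mathcal L$ is GF or FO².

For a binary symbol $S$ and a formula $\theta(x)$, we write
$$\langle S\rangle\theta=\exists y\,(S(x,y)\wedge\theta(y)),\qquad [S]\theta=\forall y\,(S(x,y)\to\theta(y)),$$
where $\theta(y)$ results from swapping $x$ and $y$. Both fragments are closed under these operators.

After eliminating $\to$ and $\leftrightarrow$, an occurrence of a symbol is *positive* if it lies under an even number of negations, and *negative* otherwise. A formula is *positive in $P$* if $P$ has no negative occurrence in it. A sentence is *monotone in $P$* if enlarging $P$ in a model always gives a model.

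Let $\tau$ and $\Pi$ be disjoint signatures, with all symbols in $\Pi$ unary. A formula is called *positive* if it is over $\tau\cup\Pi$ and is positive in every $P\in\Pi$.

A subset of a structure is *$\tau$-guarded* if it is a singleton or the set of components of a tuple in a relation from $\tau$. For GF, a set is *live* if it is contained in a $\tau$-guarded set. For FO², it is *live* if it has at most two elements.

A *directed $\mathcal L(\tau,\Pi)$-bisimulation* from $\mathfrak A$ to $\mathfrak B$ is a non-empty set $I$ of partial $\tau$-isomorphisms between live sets such that every $f\in I$ satisfies:

- **(atom)** if $P\in\Pi$ and $a\in P^{\mathfrak A}\cap\operatorname{dom}f$, then $f(a)\in P^{\mathfrak B}$;
- **(forth)** for every live $X$ in $\mathfrak A$, some $g\in I$ with domain $X$ agrees with $f$ on $X\cap\operatorname{dom}f$;
- **(back)** for every live $Y$ in $\mathfrak B$, there is $g\in I$ with range $Y$ such that $g^{-1}$ agrees with $f^{-1}$ on $Y\cap\operatorname{ran}f$.

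For $\Pi=\emptyset$ this is an ordinary $\mathcal L(\tau)$-bisimulation. By (forth), $I$ is closed under restrictions. We regard maps as sets of pairs, put $Z=\bigcup I$, and call $a$ and $b$ *partners* if $(a,b)\in Z$. Every element of either structure has a partner. A path of $\tau$-edges starting at one of two partners can be copied, edge by edge, to a path starting at the other, so that corresponding elements are partners.

If all symbols in $\tau$ have arity at most two, every directed FO²-bisimulation contains a directed GF-bisimulation with the same $Z$: keep the maps whose domains are live for GF.

The proofs of the next two lemmas follow standard lines and are given in the appendix.

**Lemma 1.** *(a) Let $f$ belong to a directed $\mathcal L(\tau,\Pi)$-bisimulation from $\mathfrak A$ to $\mathfrak B$. Then $\mathfrak A\models\theta(\mathbf a)$ implies $\mathfrak B\models\theta(f(\mathbf a))$ for all positive $\mathcal L$-formulas $\theta$ and all tuples $\mathbf a$ in $\operatorname{dom}f$.*

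*(b) If $\mathfrak A$ and $\mathfrak B$ are $\omega$-saturated and every positive $\mathcal L$-sentence true in $\mathfrak A$ is true in $\mathfrak B$, then there is a directed $\mathcal L(\tau,\Pi)$-bisimulation from $\mathfrak A$ to $\mathfrak B$.*

## IV. Lyndon Interpolants and Positive Definitions

Let $\varphi,\psi$ be $\mathcal L$-sentences. A *Craig interpolant* for $\varphi,\psi$ is an $\mathcal L$-sentence $\theta$ over their shared symbols with $\varphi\models\theta\models\psi$. It is a *Lyndon interpolant* if every symbol that occurs in it with some polarity occurs with that polarity in both $\varphi$ and $\psi$. *Lyndon interpolant existence* asks whether given $\varphi,\psi$ have one.

An *explicit definition* of a unary symbol $Q$ under an $\mathcal L$-sentence $\chi$ is an $\mathcal L$-formula $\theta(x)$ over $\tau\cup\Pi$ with $\chi\models\forall x(Q(x)\leftrightarrow\theta(x))$. *Positive explicit definability* asks, given $\chi,Q,\tau,\Pi$, whether there is a positive one.

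We treat both problems through separators. A *separator* for $\mathcal L$-sentences $\varphi_1,\varphi_2$ is an $\mathcal L$-sentence $\theta$ over $\tau\cup\Pi$ with $\varphi_1\models\theta$ and $\varphi_2\models\neg\theta$. Extending the terminology of [14], we call $\varphi_1,\varphi_2$ *jointly $\mathcal L(\tau,\Pi)$-consistent* if there is a directed $\mathcal L(\tau,\Pi)$-bisimulation from a model of $\varphi_1$ to a model of $\varphi_2$. The order of the two sentences now matters.

**Lemma 2.** *$\mathcal L$-sentences $\varphi_1,\varphi_2$ have no positive separator iff they are jointly $\mathcal L(\tau,\Pi)$-consistent.*

**Example 1.** Let $\tau=\emptyset$ and $\Pi=\{P_0,P_1,P_2\}$, with indices modulo 3. Let $\mathfrak A$ consist of $a_0,a_1,a_2$, where $a_p$ satisfies just $P_p$. Let $\mathfrak B$ consist of $b_0,b_1,b_2$, where $b_p$ satisfies just $P_p$ and $P_{p+1}$. The restrictions of the maps $a_p\mapsto b_p$ and $a_p\mapsto b_{p-1}$ to live sets form a directed bisimulation. Its relation $Z$ is a single cycle through all six elements, although no two of them satisfy the same atoms. Along an ordinary bisimulation, all six would have to agree. ⊣

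**Lemma 3.** *Let $\Pi=\{P\}$, and let $\varphi_1,\varphi_2$ be $\mathcal L$-sentences that share only symbols from $\tau\cup\{P\}$. Assume that $P$ occurs positively in both $\varphi_1$ and $\neg\varphi_2$, and negatively in at most one of them. Let $Q$ be fresh and put*
$$\kappa=\bigwedge_{S\in\tau}\forall\mathbf x\,(S(\mathbf x)\to S(\mathbf x)),\qquad \chi=(\varphi_1\wedge\forall x\,Q(x))\vee(\varphi_2\wedge\forall x\,\neg Q(x)).$$

1. *For the pair $\varphi_1\wedge\kappa,\ \neg\varphi_2\wedge\kappa$, only $P$ is restricted. The Craig interpolants are exactly the separators for $\varphi_1,\varphi_2$, and the Lyndon interpolants are exactly the positive separators.*
2. *Every separator is an explicit definition of $Q$ under $\chi$. A positive explicit definition exists iff a positive separator does.*

*Proof.* The sentence $\kappa$ is valid and contains every symbol of $\tau$ with both polarities, which gives the first item. The first claim of the second item is immediate. Conversely, every model of $\varphi_1$ expands to a model of $\chi$ in which $Q$ is full, and every model of $\varphi_2$ expands to one in which $Q$ is empty. So if $\theta(x)$ defines $Q$, then $\exists x\,\theta(x)$ is a separator. ∎

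For a sentence $\varphi$, obtain $\varphi^{\uparrow}$ by replacing each $P\in\Pi$ with a fresh $P'$ and adding the conjuncts $\forall x(P'(x)\to P(x))$. Up to the fresh symbols, the models of $\varphi^\uparrow$ are the models of $\varphi$ with the relations in $\Pi$ enlarged.

## V. Joint GF(τ,Π)-Consistency

We prove Theorem 1(iii), followed by Theorem 1(i) for GF.

### A. Upper Bound

If the first sentence uses only unary and binary symbols outside $\tau$, we can split each element of its model into one copy per partner. This removes the zigzags.

**Lemma 4.** *Let $\varphi_1,\varphi_2$ be GF-sentences such that every symbol of $\varphi_1$ outside $\tau$ has arity at most two. Then $\varphi_1,\varphi_2$ have a positive separator iff $\varphi_1^\uparrow,\varphi_2$ have a separator.*

*Proof.* A positive separator for $\varphi_1,\varphi_2$ is monotone in the symbols of $\Pi$, so it also separates $\varphi_1^\uparrow,\varphi_2$.

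Suppose there is no positive separator. By Lemma 2, there is a directed bisimulation $I$ from some $\mathfrak A\models\varphi_1$ to some $\mathfrak B\models\varphi_2$. Let $\pi_1,\pi_2$ be the projections of $Z$. Let $\sigma$ consist of $\tau$, $\Pi$ and the symbols of $\varphi_1$. The word "live" continues to refer to $\tau$.

Call $Y\subseteq Z$ *good* if $Y\in I$, or if $|Y|=2$ and $\pi_1(Y)$ is not live. Singletons are good, subsets of good sets are good, and $\pi_1$ is injective on every good set. Define a $\sigma$-structure $\mathfrak C$ on $Z$ by putting a tuple $\mathbf c$ into $S^{\mathfrak C}$ iff its components form a good set and $\pi_1(\mathbf c)\in S^{\mathfrak A}$. Then every $\sigma$-guarded set of $\mathfrak C$ is good, and $\pi_1$ is a partial $\sigma$-isomorphism on every good set.

We claim that the restrictions of $\pi_1$ to subsets of $\sigma$-guarded sets form a GF($\sigma$)-bisimulation. Condition (forth) is clear. For (back), let $Y$ be good, let $X$ be $\sigma$-guarded in $\mathfrak A$, and put $Y_0=Y\cap\pi_1^{-1}(X)$. It suffices to find a good $Y'\supseteq Y_0$ with $\pi_1(Y')=X$, since such a set is $\sigma$-guarded.

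- If $X$ is live, then so is $\pi_1(Y_0)$. Hence $Y_0\in I$, and (forth) for $I$ provides $Y'$.
- If $X$ is not live, then $|X|=2$ by the assumption on arities. Extend $Y_0$ by one $\pi_1$-preimage of each missing element.

Thus $\mathfrak C\models\varphi_1$. Obtain $\mathfrak C'$ from $\mathfrak C$ by renaming each $P\in\Pi$ to $P'$ and interpreting $P$ as $\pi_2^{-1}(P^{\mathfrak B})$. By (atom), $\mathfrak C'\models\varphi_1^\uparrow$.

Every live set of $\mathfrak C'$ belongs to $I$. On each $f\in I$ we have $\pi_2=f\circ\pi_1$, so $\pi_2$ is a partial $(\tau\cup\Pi)$-isomorphism there. The restrictions of $\pi_2$ to live sets clearly satisfy (forth), and they inherit (back) from $I$. Hence $\mathfrak C'$ and $\mathfrak B$ satisfy the same GF-sentences over $\tau\cup\Pi$, and $\varphi_1^\uparrow,\varphi_2$ have no separator. ∎

*Proof of Theorem 1(iii).* Passing to $\neg\psi,\neg\varphi$ if necessary, assume that $\varphi$ has no non-shared symbol of arity above two. Rewrite unary guards using $x=x$, and complement every unary symbol that a Lyndon interpolant may use only negatively. Let $\tau$ contain the unrestricted shared symbols, and let $\Pi$ contain those that may now be used only positively.

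The Lyndon interpolants are the positive separators for $\varphi,\neg\psi$. By Lemma 4, one exists iff $\varphi^\uparrow,\neg\psi$ have a separator. After renaming apart the symbols outside $\tau\cup\Pi$, this is an instance of Craig interpolant existence in GF, which is in 3ExpTime [14, Theorem 1].

Finally, let $\varphi$ be monotone in a unary $P$. Take $\Pi=\{P\}$ and let $\tau$ contain the other symbols of $\varphi$. Then $\varphi$ separates $\varphi^\uparrow,\neg\varphi$. By Lemma 4, the pair $\varphi,\neg\varphi$ has a positive separator, and this is equivalent to $\varphi$. ∎

**Example 2.** The last statement fails for ternary $P$. Let
$$\vartheta(x)=\exists yz\,(P(x,y,z)\wedge R(x,y)\wedge R(y,z)\wedge R(z,x))$$
and $\varphi=\exists x\,\neg\vartheta\wedge\forall x\,(\vartheta\vee[R][R][R]\vartheta)$. In a model of $\varphi$, every element on an $R$-triangle satisfies $\vartheta$. Enlarging $P$ therefore does not change $\vartheta$, and $\varphi$ is monotone.

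Let $\mathfrak B$ be an $R$-cycle $b_0,b_1,b_2$ in which $P$ holds of the three rotations of $(b_0,b_1,b_2)$. Obtain $\mathfrak A$ by adding an $R$-path $b_0,d_1,d_2,d_3,b_1$. Then $\varphi$ holds in $\mathfrak A$ and fails in $\mathfrak B$.

Let $h$ fix $\mathfrak B$ and send $d_i$ to $b_{i\bmod 3}$. On every $\{R,P\}$-guarded set, $h$ is a partial $\{R\}$-isomorphism that preserves $P$. Also, every $R$-edge at $h(a)$ lifts to one at $a$. In negation normal form, a GF-formula positive in $P$ has only $R$-atoms and equalities as universal guards. By induction, $h$ preserves all such formulas on guarded sets. So none of them is equivalent to $\varphi$. ⊣

### B. Lower Bound

A *domino system* $\mathcal D=(T,H,V)$ consists of a finite non-empty set $T$ of tiles and relations $H,V\subseteq T\times T$. It *tiles the plane* if there is $w:\mathbb Z^2\to T$ such that, for all $n,m$,
$$(w(n,m),w(n+1,m))\in H\quad\text{and}\quad(w(n,m),w(n,m+1))\in V.$$
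Whether $\mathcal D$ tiles the plane is undecidable [5]. By König's lemma, it does so iff it tiles $\mathbb N^2$.

Replacing $T$ by $T\times\mathbb Z_3$, we may assume that every tile $t$ has a *color* $c(t)\in\mathbb Z_3$, where $(t,t')\in H$ implies $c(t')=c(t)+1$, and $(t,t')\in V$ implies $c(t')=c(t)$. Number the tiles so that $T=\{1,\dots,s\}$, where $s\ge3$.

For the rest of the article, $\Pi=\{P\}$ and
$$\tau=\{C,R,U,E,N_1,N_2\},$$
where $C$ is unary and the other symbols of $\tau$ are binary. The symbol $E$ is needed only in Section VI. Elements of $C$ are called *cells*. We use the positive formulas
$$\mathrm{tile}_t=C(x)\wedge\langle R\rangle^tP(x),\qquad \mathrm{col}_p=\bigvee_{c(t)=p}\mathrm{tile}_t,\qquad \mathrm{pair}_p=\mathrm{col}_p\wedge\mathrm{col}_{p+1}.$$
A cell *carries* $t$ if it satisfies $\mathrm{tile}_t$.

In the first model, every cell will carry one tile, and $U$ will arrange the cells in correctly tiled columns. In the second, a cell may carry two tiles if they match horizontally. By Lemma 1, a cell of the second model carries the tiles of all its partners. A zigzag can therefore spell out a row:

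```
second model:     {t0,t1}     {t1,t2}     {t2,t3}
                  /     \     /     \     /     \
first model:   {t0}      {t1}        {t2}       {t3}
```

The sentence $\alpha$ describes the first model. It is the conjunction of the following, for all $p\in\mathbb Z_3$:
$$\exists x\,C(x)\ \wedge\ \forall x\Big(C(x)\to\bigvee_{t}\big(\mathrm{tile}_t\wedge\bigwedge_{t'\ne t}\neg\mathrm{tile}_{t'}\big)\Big)\tag{1}$$
$$\forall x\,\big(C(x)\to\langle U\rangle C(x)\big)\ \wedge\ \forall xy\Big(U(x,y)\to\bigvee_{(t,t')\in V}\big(\mathrm{tile}_t(x)\wedge\mathrm{tile}_{t'}(y)\big)\Big)\tag{2}$$
$$\forall x\,\big(C(x)\to(\mathrm{col}_p\to[R][R][N_2]\neg\mathrm{col}_p)\big)\tag{3}$$
In a model of $\alpha$, we write $c(a)$ for the color of the tile carried by a cell $a$.

The sentence $\beta$ describes the second model. It is the conjunction of the following, for all $p\in\mathbb Z_3$ and all $t\neq t'$ such that neither $(t,t')$ nor $(t',t)$ is in $H$:
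$$\forall x\,\big(C(x)\to\neg(\mathrm{tile}_t\wedge\mathrm{tile}_{t'})\big)\tag{4}$$
$$\forall x\,\big(C(x)\to(\mathrm{pair}_p\to[R][R][N_1]\neg\mathrm{pair}_p)\big)\tag{5}$$
Both $\alpha$ and $\beta$ lie in GF and in FO², and $P$ occurs only negatively in $\beta$. By (4), a cell carrying two tiles satisfies some $\mathrm{pair}_p$.

Consider a directed GF-bisimulation from $\mathfrak A\models\alpha$ to $\mathfrak B\models\beta$. For cells $a,a'$ of $\mathfrak A$, call $a'$ a *right neighbor* of $a$ if they have a common partner and $c(a')=c(a)+1$.

**Lemma 5.** *If every cell of $\mathfrak A$ has a right neighbor, then $\mathcal D$ tiles the plane.*

*Proof.* Let $a'$ be a right neighbor of $a$, with common partner $b$, and let $t,t'$ be the tiles of $a,a'$. Then $b$ carries both tiles. Their colors exclude $t=t'$ and $(t',t)\in H$. So $(t,t')\in H$ by (4).

Suppose also that $U(a,d)$. Copy this edge to an edge $U(b,e)$, and copy that back to an edge $U(a',d')$. Then $e$ is a common partner of $d$ and $d'$. By (2), these are cells with the colors of $a$ and $a'$. Hence $d'$ is a right neighbor of $d$.

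By (1) and (2), there is an infinite $U$-path of cells $a_{0,0},a_{0,1},\dots$. Given the path $a_{n,0},a_{n,1},\dots$, choose a right neighbor $a_{n+1,0}$ of $a_{n,0}$. The previous paragraph extends it to a $U$-path in which every $a_{n+1,m}$ is a right neighbor of $a_{n,m}$. The tiles of the cells $a_{n,m}$ then tile $\mathbb N^2$. ∎

To force right neighbors in GF, take fresh ternary symbols $G_1,G_2$ and put, for $j=1,2$,
$$\gamma_j=\forall x\,\big(C(x)\to\exists yz\,(G_j(x,y,z)\wedge R(x,y)\wedge R(y,z)\wedge N_j(z,x))\big).$$
Thus $\gamma_j$ gives every cell an $RRN_j$-path back to itself. The following pair of models serves both logics.

**Lemma 6.** *If $\mathcal D$ tiles the plane, then there are $\mathfrak A_1\models\alpha\wedge\gamma_1$ and $\mathfrak A_2\models\beta\wedge\gamma_2$ with a directed FO²$(\tau,\Pi)$-bisimulation from $\mathfrak A_1$ to $\mathfrak A_2$.*

*Proof.* Let $w$ be a tiling, shifted so that $w(n,m)$ has color $n\bmod3$. Both structures have domain $\{0,\dots,s\}\times\mathbb Z\times\mathbb Z\times\mathbb Z_2$. An element $(k,n,m,i)$ has *level* $k$, *color* $n\bmod 3$ and *bit* $i$. The relations of $\mathfrak A_j$ are as follows.

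- $C$ consists of the elements of level 0.
- $R$ leads from $(k,n,m,i)$ to $(k+1,n,m,i)$, for $k<s$.
- $U$ leads from $(0,n,m,i)$ to $(0,n,m+1,i)$.
- $E$ leads from every cell of color $p$ to every cell of color $p+1$.
- $N_1$ and $N_2$ partition the pairs $(h,a)$ with $h$ of level 2 and $a$ of level 0. If $h$ and $a$ have the same color, the pair is in $N_j$. Otherwise it is in $N_1$ if their bits agree, and in $N_2$ if they differ.
- $G_j$ contains all triples.
- $P$ contains $(k,n,m,i)$ in $\mathfrak A_1$ iff $k=w(n,m)$, and in $\mathfrak A_2$ iff $k\in\{w(n,m),w(n+1,m)\}$.

In $\mathfrak A_1$, the cell $(0,n,m,i)$ carries exactly $w(n,m)$. This gives (1) and (2). In $\mathfrak A_2$, it carries exactly $w(n,m)$ and $w(n+1,m)$. This gives (4), and shows that a cell of $\mathfrak A_2$ satisfies $\mathrm{pair}_p$ iff its color is $p$.

The edges of $R$ preserve colors. In $\mathfrak A_j$, every element of level 2 is linked to all cells of its own color by $N_j$, and by $N_j$ only. This gives $\gamma_j$ in $\mathfrak A_j$, (3) in $\mathfrak A_1$, and (5) in $\mathfrak A_2$.

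For $e\in\{0,1\}$ and $d\in\mathbb Z_2$, let
$$f_{e,d}(k,n,m,i)=(k,n-e,m,i+d).$$
Each $f_{e,d}$ is an isomorphism with respect to $C,R,U,E$, and maps $P^{\mathfrak A_1}$ into $P^{\mathfrak A_2}$. Let $Z$ be the union of these four maps. Let $I$ consist of the partial $\tau$-isomorphisms that are subsets of $Z$ of size at most two. Then (atom) holds, and every single pair of $Z$ forms a map in $I$.

For (forth), it suffices to consider $b=f_{e,d}(a)$ and $a'\ne a$, and to find $b'$ with $\{(a,b),(a',b')\}\in I$. Unless one of $a,a'$ has level 0 and the other has level 2, take $b'=f_{e,d}(a')$.

In the remaining case, choose $e'\in\{0,1\}$ such that the color of $f_{e',0}(a')$ differs from that of $b$. In $\mathfrak A_2$, one of $f_{e',0}(a')$ and $f_{e',1}(a')$ is then linked with $b$ by $N_1$, and the other by $N_2$. Let $b'$ be the one whose link matches the link between $a$ and $a'$. No other symbol of $\tau$ connects levels 0 and 2, so $b'$ is as required.

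Condition (back) follows by the same argument, using the inverse maps. ∎

**Lemma 7.** *$\mathcal D$ tiles the plane iff $\alpha\wedge\gamma_1,\ \beta\wedge\gamma_2$ are jointly GF$(\tau,\Pi)$-consistent.*

*Proof.* The direction from left to right follows from Lemma 6, as $\tau$ has arity at most two. Conversely, take a directed GF-bisimulation from $\mathfrak A\models\alpha\wedge\gamma_1$ to $\mathfrak B\models\beta\wedge\gamma_2$.

*Claim. If $b$ is a partner of a cell $a$ of $\mathfrak A$, then $b$ is also a partner of a cell $a'$ with $c(a')\ne c(a)$.*

By $\gamma_2$, there is an $RRN_2$-path from $b$ to $b$. Copy it to a path from $a$ to some $a'$. Then $a'$ is a partner of $b$, and hence a cell. By (3), $c(a')\neq c(a)$. This proves the claim.

Now let $a$ be a cell of color $p$. Choose a partner $b$, and take $a'$ as in the claim. If $c(a')=p+1$, then $a'$ is a right neighbor of $a$. Otherwise $c(a')=p-1$, so $b$ satisfies $\mathrm{pair}_{p-1}$.

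In that case, use $\gamma_1$ to obtain an $RRN_1$-path from $a$ to $a$, and copy it to a path from $b$ to some $b'$. Then $b'$ is a partner of $a$, and by (5) it does not satisfy $\mathrm{pair}_{p-1}$. The claim, applied to $a$ and $b'$, gives a partner of $b'$ whose color is not $p$. Its color is not $p-1$ either, since $b'$ would then satisfy $\mathrm{pair}_{p-1}$. So it is a right neighbor of $a$.

Thus every cell has a right neighbor, and Lemma 5 applies. ∎

*Proof of Theorem 1(i) for GF.* Let $\varphi_1=\alpha\wedge\gamma_1$ and $\varphi_2=\beta\wedge\gamma_2$. By Lemmas 2 and 7, they have a positive separator iff $\mathcal D$ does not tile the plane.

They always have the separator $\alpha$. Indeed, a model of $\alpha$ contains a cell, and by (3) no $RRN_2$-path leads from that cell back to itself. So $\gamma_2\models\neg\alpha$.

As $P$ occurs only positively in $\neg\varphi_2$, Lemma 3 applies and gives both undecidability statements. ∎

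## VI. Joint FO²(τ,Π)-Consistency

We prove Theorem 1(ii) and derive Theorem 1(i) for FO² from it. The sentences $\gamma_j$ are no longer available, but we can now constrain all pairs of elements. Let
$$\mathrm{hub}=\forall y\,\big(C(y)\to N_1(x,y)\vee N_2(x,y)\big),$$
and let $\delta$ be the conjunction of
$$\forall x\,\big(C(x)\to\langle R\rangle\langle R\rangle\mathrm{hub}\big)\tag{6}$$
$$\forall xy\Big(C(x)\wedge C(y)\to\big(E(x,y)\leftrightarrow\bigvee_p(\mathrm{col}_p(x)\wedge\mathrm{col}_{p+1}(y))\big)\Big).\tag{7}$$
Sentence (6) takes the place of the guarded triangles. Sentence (7) makes differences of colors visible to the bisimulation, so that one right neighbor produces all the others. We map $\mathcal D$ to the equality-free FO²-sentence
$$\mu\ =\ \beta\to(\alpha\wedge\delta).$$

**Lemma 8.** *From $\mathcal D$ one can compute a positive three-variable sentence equivalent to $\mu$. In particular, $\mu$ is monotone in $P$.*

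*Proof.* Let $\gamma$ be $\gamma_1$ with the atom $G_1(x,y,z)$ deleted. We make two observations.

First, $\alpha\wedge\delta\models\gamma$. By (6), every cell $a$ has an $RR$-path to some $h$ with $N_1(h,a)$ or $N_2(h,a)$, and (3) excludes the second option.

Second, in a model of $\beta\wedge\gamma$ no cell carries two tiles. Such a cell would satisfy some $\mathrm{pair}_p$ and have an $RRN_1$-path to itself, contradicting (5).

Put $\alpha\wedge\delta$ in negation normal form, treating the formulas $\mathrm{tile}_t$ as atoms. For $v\in\{x,y\}$, replace each $\neg\mathrm{tile}_t(v)$ by
$$\neg C(v)\vee\bigvee_{t'\ne t}\mathrm{tile}_{t'}(v).$$
The resulting sentence $\eta$ is positive and implies that every cell carries at least one tile. It agrees with $\alpha\wedge\delta$ on all structures in which every cell carries exactly one tile. By the two observations, $\alpha\wedge\delta$ and $\eta\wedge\gamma$ agree on all models of $\beta$. So $\mu$ is equivalent to $\neg\beta\vee(\eta\wedge\gamma)$, which is positive. ∎

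**Lemma 9.** *$\mathcal D$ tiles the plane iff $\mu,\neg\mu$ are jointly FO²$(\tau,\Pi)$-consistent.*

*Proof.* Suppose that $\mathcal D$ tiles the plane, and take the structures built in Lemma 6. In $\mathfrak A_1$, all elements of level 2 satisfy $\mathrm{hub}$, and $E$ was defined to satisfy (7). So $\mathfrak A_1\models\alpha\wedge\delta$, and hence $\mathfrak A_1\models\mu$. The structure $\mathfrak A_2$ satisfies $\beta$ and violates (1), so $\mathfrak A_2\models\neg\mu$.

Conversely, let $I$ be a directed FO²-bisimulation from $\mathfrak A\models\mu$ to $\mathfrak B\models\neg\mu$. Then $\mathfrak B$ satisfies $\beta$ but not $\alpha\wedge\delta$. As $\neg\beta$ is positive, Lemma 1 gives $\mathfrak A\models\beta$. Therefore $\mathfrak A\models\alpha\wedge\delta$.

*Step 1: some cell gains a tile.* Suppose that partners always carry the same tiles. Expand the $\tau$-reducts of both structures by unary relations for the formulas $\mathrm{tile}_t$. Then $I$ is an ordinary FO²-bisimulation between the expansions. Since $\alpha\wedge\delta$ mentions $P$ only inside these formulas, $\mathfrak B\models\alpha\wedge\delta$, a contradiction.

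So there are partners $a,b$ such that $b$ carries the tile of the cell $a$ and a further tile. By (4), $b$ satisfies some $\mathrm{pair}_p$.

*Step 2: some cell has a right neighbor.* By (6), there is an $RR$-path from $a$ to an element $h$ satisfying $\mathrm{hub}$. Copy it to a path from $b$ to some $h'$. By Lemma 1, $h'$ satisfies $\mathrm{hub}$. Sentence (5) excludes $N_1(h',b)$, so $N_2(h',b)$ holds.

Copy this edge back to an edge $N_2(h,a')$. Then $a'$ is a partner of $b$, and hence a cell. By (3), $c(a')\ne c(a)$. Exchanging the names $a$ and $a'$ if necessary, we have $c(a')=c(a)+1$.

*Step 3: every cell has a right neighbor.* Let $d$ be any cell of $\mathfrak A$. By (forth), it has a partner $e$ such that $(a,d)\mapsto(b,e)$ is a partial $\tau$-isomorphism. By (back), $e$ has a partner $d'$ such that $(a',d')\mapsto(b,e)$ is one too. Thus $d'$ is a cell, and
$$E(a,d)\Leftrightarrow E(a',d'),\qquad E(d,a)\Leftrightarrow E(d',a').$$
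By (7), the $E$-edges between two cells determine the difference of their colors in $\mathbb Z_3$. Hence $c(d')-c(a')=c(d)-c(a)$, which gives $c(d')=c(d)+1$. So $d'$ is a right neighbor of $d$.

By Lemma 5, $\mathcal D$ tiles the plane. ∎

*Proof of Theorem 1(ii), and of Theorem 1(i) for FO².* The positive separators for $\mu,\neg\mu$ are the positive FO²-sentences equivalent to $\mu$. Symbols outside $\tau\cup\{P\}$ do not help, since their atoms can be replaced by false. By Lemmas 2 and 9, $\mu$ has an FO²-equivalent that is positive in $P$ iff $\mathcal D$ does not tile the plane. Together with Lemma 8, this proves (ii).

For (i), apply Lemma 3 to $\varphi_1=\mu^\uparrow$ and $\varphi_2=\neg\mu$, noting that $P$ occurs only positively in $\mu^\uparrow$. By monotonicity, $\mu$ is a separator. Every model of $\mu$ expands to a model of $\mu^\uparrow$, so every separator is equivalent to $\mu$. Hence a positive separator exists iff $\mathcal D$ does not tile the plane. ∎

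Any domino system that tiles the plane thus gives an explicit counterexample $\mu$ to Lyndon's preservation theorem for FO².

## VII. Conclusion

The decidability results of [14] do not survive a polarity restriction on a single unary symbol. In GF, undecidability with such a restriction requires a non-shared guard of arity at least three on each side. In FO², it arises already when one tries to rewrite a single monotone sentence.

Two questions are left open. Example 2 shows that monotone GF-sentences need not have positive GF-equivalents when $P$ is ternary, and we have not determined whether the existence of such an equivalent is decidable. It would also be useful to settle Lyndon interpolant existence for the description logics of [3], which have neither ternary guards nor constraints on arbitrary pairs of elements.

## References

[1] M. Ajtai and Y. Gurevich. Monotone versus positive. *J. ACM* 34(4), 1987.

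[2] H. Andréka, I. Németi, and J. van Benthem. Modal languages and bounded fragments of predicate logic. *J. Philos. Log.* 27(3), 1998.

[3] A. Artale, J. C. Jung, A. Mazzullo, A. Ozaki, and F. Wolter. Living without Beth and Craig: Definitions and interpolants in description and modal logics with nominals and role inclusions. *ACM Trans. Comput. Log.* 24, 2023.

[4] M. Benedikt, B. ten Cate, and M. Vanden Boom. Effective interpolation and preservation in guarded logics. *ACM Trans. Comput. Log.* 17, 2016.

[5] R. Berger. The undecidability of the domino problem. *Mem. Amer. Math. Soc.* 66, 1966.

[6] L. Dvorkin. Monotonicity versus positivity in modal logics. arXiv:2602.02837, 2026.

[7] E. Grädel. On the restraining power of guards. *J. Symb. Log.* 64(4), 1999.

[8] E. Grädel, P. G. Kolaitis, and M. Y. Vardi. On the decision problem for two-variable first-order logic. *Bull. Symb. Log.* 3(1), 1997.

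[9] E. Grädel and E. Rosen. On preservation theorems for two-variable logic. *Math. Log. Q.* 45, 1999.

[10] E. Hoogland and M. Marx. Interpolation and definability in guarded fragments. *Studia Logica* 70(3), 2002.

[11] E. Hoogland, M. Marx, and M. Otto. Beth definability for the guarded fragment. *LPAR*, 1999.

[12] S. Iosti, D. Kuperberg, and Q. Moreau. Positive and monotone fragments of FO and LTL. *ICALP*, 2025.

[13] J. C. Jung, C. Lutz, M. Martel, T. Schneider, and F. Wolter. Conservative extensions in guarded and two-variable fragments. *ICALP*, 2017.

[14] J. C. Jung and F. Wolter. Living without Beth and Craig: Definitions and interpolants in the guarded and two-variable fragments. *LICS*, 2021. arXiv:2007.01597.

[15] L. Kuijer, T. Tan, F. Wolter, and M. Zakharyaschev. Separation and definability in fragments of two-variable first-order logic with counting. arXiv:2504.20491, 2025.

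[16] D. Kuperberg. Positive first-order logic on words. *LICS*, 2021.

[17] A. Kurucz, F. Wolter, and M. Zakharyaschev. From interpolating formulas to separating languages and back again. arXiv:2508.12805, 2025.

[18] R. C. Lyndon. An interpolation theorem in the predicate calculus. *Pacific J. Math.* 9, 1959.

[19] F. Wolter and M. Zakharyaschev. Interpolant existence is undecidable for two-variable first-order logic with two equivalence relations. *Description Logics*, 2024. arXiv:2404.02683.

## Appendix

### Proofs for Section III

*Proof of Lemma 1.* (a) Put $\theta$ in negation normal form, so that no $\Pi$-atom is negated, and argue by induction for all $f\in I$ at once. Literals are preserved because $f$ is a partial $\tau$-isomorphism satisfying (atom). Conjunctions and disjunctions are immediate.

If an existential formula holds in $\mathfrak A$, the values of its free variables and the witnesses form a live set. Apply the induction hypothesis to the map given by (forth).

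If a universal formula fails in $\mathfrak B$, the values of its free variables and a counterexample form a live set. The induction hypothesis for the map given by (back) shows that the formula fails in $\mathfrak A$.

(b) Let $I$ consist of all bijections between live sets that preserve positive $\mathcal L$-formulas from $\mathfrak A$ to $\mathfrak B$. It contains the empty map and is closed under restrictions. All $\tau$-literals, equalities, inequalities and $\Pi$-atoms are positive. So the members of $I$ are partial $\tau$-isomorphisms satisfying (atom).

For (forth), take $f\in I$ and a live set $X$. For GF we may assume that $X$ is $\tau$-guarded, and we let $g$ be a $\tau$-atom or equality witnessing this. For FO², let $g$ be true. Let $\mathbf a$ enumerate $X\cap\operatorname{dom}f$, and let $\mathbf a'$ enumerate the rest of $X$. Let $\Gamma(\mathbf x,\mathbf y)$ be the set of positive formulas true of $\mathbf a\mathbf a'$. For every finite $\Gamma_0\subseteq\Gamma$, the positive formula $\exists\mathbf y(g\wedge\bigwedge\Gamma_0)$ holds of $\mathbf a$, and hence of $f(\mathbf a)$. By saturation, some $f(\mathbf a)\mathbf b'$ satisfies $\Gamma$. Then $\mathbf a\mathbf a'\mapsto f(\mathbf a)\mathbf b'$ belongs to $I$.

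For (back), enumerate a live set of $\mathfrak B$ in the same way as $\mathbf b\mathbf b'$, where $\mathbf b$ is its part in $\operatorname{ran}f$, and choose $g$ as before. Let $\Gamma$ be the set of positive formulas *false* of $\mathbf b\mathbf b'$. For every finite $\Gamma_0\subseteq\Gamma$, the positive formula $\forall\mathbf y(g\to\bigvee\Gamma_0)$ is false of $\mathbf b$, and hence of $f^{-1}(\mathbf b)$. By saturation, some $f^{-1}(\mathbf b)\mathbf a'$ satisfies $g$ and falsifies all of $\Gamma$. Then $f^{-1}(\mathbf b)\mathbf a'\mapsto\mathbf b\mathbf b'$ belongs to $I$. ∎

### Proofs for Section IV

*Proof of Lemma 2.* By Lemma 1(a), joint consistency excludes a positive separator.

Suppose there is no positive separator, and let $\Phi$ be the set of positive $\mathcal L$-sentences entailed by $\varphi_1$. As $\Phi$ is closed under conjunction, compactness gives a model $\mathfrak B$ of $\Phi\cup\{\varphi_2\}$.

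Let $\Psi$ consist of the negations of the positive $\mathcal L$-sentences false in $\mathfrak B$. Then $\Psi\cup\{\varphi_1\}$ has a model $\mathfrak A$. Otherwise, by compactness, $\Phi$ would contain a disjunction of sentences that are all false in $\mathfrak B$.

Every positive $\mathcal L$-sentence true in $\mathfrak A$ is thus true in $\mathfrak B$. Pass to $\omega$-saturated elementary extensions and apply Lemma 1(b). ∎
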